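# Overfitting, Heterogeneity and the Simulated QQ Plot in High-dimensional Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

A fitted quantile regression process can be checked by drawing a covariate vector and a quantile level at random, evaluating the fitted quantile, and plotting these simulated responses against the observed ones. We ask what this plot shows when the model is correct but large. For location-scale models with $q\le n^{1-c}$ Gaussian location covariates, we expand the gap between the two distributions to all orders in $q/n$, with a stochastic remainder below $n^{-1/2}$. With homoscedastic errors, the bias and the variance caused by overfitting cancel, and the plot keeps its classical limit exactly when $q=o(n^{3/4})$. Heteroscedasticity destroys the cancellation, inflates both simulated tails by an explicit amount, and lowers the threshold to $n^{1/2}$. Refitting with added noise covariates and extrapolating restores the classical limit for every $q\le n^{1-c}$. The proofs rest on an exact finite-sample representation of the fit through one Gaussian vector, conditioned on an event whose probability is known in closed form.

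KEY WORDS: Heterogeneity, Lack-of-fit diagnosis, Many covariates, Quantile regression process

## 1 Introduction

Wang, Wu and Li (2012) proposed nonconvex penalized quantile regression for heterogeneous data in ultra-high dimension, and proved that the oracle estimator is a local solution. Later work has studied smoothed losses (Tan, Wang and Zhou, 2022) and inference over a range of levels (Jacobson, Ham and Sherwood, 2026).

Wang, Wu and Li close their data analysis with a diagnostic of Wei and He (2006). They simulate responses from the fitted process and find that the QQ plot against the data is nearly straight. Their reported SCAD fits use 19 to 23 covariates for 120 observations. With so many parameters, should a correct model produce a straight plot?

The simulated distribution is also the plug-in estimator of Machado and Mata (2005), whose fixed-dimensional theory is due to Chernozhukov, Fernández-Val and Melly (2013). The linear expansions of He and Shao (2000) and Belloni et al. (2019) allow general designs of growing dimension $q$, but keep $q$ well below $n^{1/2}$.

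For Gaussian designs with $q$ proportional to $n$, the limits of M-estimators were found by El Karoui et al. (2013), Donoho and Montanari (2016) and Thrampoulidis, Abbasi and Hassibi (2018). The closest work to ours is Bai et al. (2021). In that limit they showed that a fitted $\tau$th quantile has coverage about $\tau-(\tau-1/2)q/n$ when $q/n$ is small. These results treat one level and do not resolve the scale $n^{-1/2}$ on which a QQ plot is judged. Nonasymptotic arguments by Gaussian comparison, as in Miolane and Montanari (2021), lose a square root in passing from the optimal value to the optimizer.

We determine the behavior of the plot on the scale $n^{-1/2}$ for all $q\le n^{1-c}$. The coverage bias suggests that the plot should fail once $q$ reaches $n^{1/2}$. This turns out to be true if and only if the errors are heteroscedastic. We also give a correction that needs no estimate of the scale function or the error density. Our main tool replaces Gaussian comparison by an identity in law, valid for every sample size and every response vector in general position.

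Section 2 describes the diagnostic, the identity and the asymptotic results. Section 3 works out two examples, and Section 4 discusses the scope of the theory. Proofs are in the Appendix.

## 2 The Simulated QQ Plot

### 2.1 The Methodology

We observe $n$ independent copies of $(Y,z,w)$, where
$$Y=z^T\alpha+w^T\beta+\sigma(z)\epsilon \tag{1}$$
and $\sigma$ is linear. The vector $z\in\mathbb R^k$ contains the intercept and a fixed number of covariates that may affect the scale. The vector $w\in\mathbb R^q$ contains many location covariates. Put $\kappa=q/n$.

Let $\hat Y_i(\tau)$ be the fitted values from the regression of $Y$ on $(z,w)$ with loss $\rho_\tau(x)=x\{\tau-I(x<0)\}$. This is the oracle fit when further, inactive covariates are available; see Proposition 2.5. The simulated response is $\hat Y_i(\tau)$ with $i$ and $\tau$ drawn uniformly. As is customary we trim extreme levels, and take its distribution function to be
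$$\hat G(y)=\tau_n+\int_{\tau_n}^{1-\tau_n}\hat G_\tau(y)\,d\tau,\qquad \hat G_\tau(y)=\frac1n\sum_{i=1}^nI\{\hat Y_i(\tau)\le y\},$$
with $\tau_n=\exp\{-(\log n)^{3/4}\}$. The plot compares $\hat G$ with the empirical distribution function $F_n$ of the $Y_i$.

For the correction, let $\hat G^{(j)}$ be computed in the same way after appending $(j-1)q$ independent standard normal covariates. Define
$$\tilde G_m=\sum_{j=1}^m(-1)^{j-1}\binom mj\hat G^{(j)}. \tag{2}$$
Adding noise and extrapolating back is the idea of SIMEX (Cook and Stefanski, 1994), applied here to the dimension. Cattaneo, Jansson and Ma (2019) use the jackknife against a related bias when $q$ is of order $n^{1/2}$.

### 2.2 An Exact Representation of the Fit

The following lemma does not assume model (1).

**Lemma 2.1** *Fix $Y\in\mathbb R^n$ and $U\in\mathbb R^{n\times k_0}$, $k_0\ge1$. Suppose that any $k_0$ rows of $U$, and any $k_0+1$ rows of $(U,Y)$, are linearly independent. Let $W$ be an $n\times d$ standard Gaussian matrix with $2\le d<n-k_0$, and let $\tau,\kappa\in(0,1)$.*

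*Almost surely, the $\tau$th regression quantile $(\hat\theta,\hat\delta)$ of $Y$ on $(U,W)$ is unique. So is its dual vector $\psi$, defined by $\psi_i\in\partial\rho_\tau(Y_i-\hat Y_i)$, $U^T\psi=0$ and $W^T\psi=0$. Exactly $d+k_0$ entries of $\psi$ lie in $(\tau-1,\tau)$. With $v=W\hat\delta$, the vector*
$$\omega=\sqrt{1-\kappa}\,\frac v{\|v\|}-\sqrt\kappa\,\frac\psi{\|\psi\|}$$
*is uniformly distributed on a subset of the unit sphere of normalized area*
$$\pi_0=\frac{\Gamma(n/2)\,\kappa^{(d-1)/2}(1-\kappa)^{(n-d-1)/2}}{2\,\Gamma(\frac{d+1}2)\,\Gamma(\frac{n-d+1}2)} .$$

The area does not depend on $Y$, $U$ or $\tau$. The proof sums over interpolating subsets, as Koenker and Bassett (1978) did for the density of a regression quantile. The lemma is also related to the conic Steiner and kinematic formulas (McCoy and Tropp, 2014; Schneider and Weil, 2008), which suggested it.

To use the lemma, take $\kappa=(d+1)/n$, so that $\pi_0\ge cn^{-1/2}$ by Stirling's formula. Let $R$ be an independent chi variable with $n$ degrees of freedom, and put
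$$g=R\omega,\qquad r=\frac{\|v\|}{R\sqrt{1-\kappa}},\qquad \gamma=\sqrt{\frac\kappa{1-\kappa}}\,\frac{\|v\|}{\|\psi\|}.$$
Then $v=rg+\gamma\psi$. Write $u_i^T$ for the rows of $U$ and "clip" for truncation to $[\tau-1,\tau]$. The optimality conditions give
$$\hat Y_i=u_i^T\hat\theta+rg_i+\gamma\psi_i,\qquad \psi_i=\operatorname{clip}\frac{Y_i-u_i^T\hat\theta-rg_i}\gamma,\qquad \gamma^2\|\psi\|^2=\kappa r^2\|g\|^2. \tag{3}$$
The vector $g$ is standard normal conditioned on an event of probability $\pi_0$. Hence, for every Borel set $S$, which may depend on $(U,Y)$,
$$\Pr(g\in S)\le C\sqrt n\;N(0,I_n)(S). \tag{4}$$
Thus the $d$ Gaussian coefficients are replaced by two scalars. Any concentration inequality for independent $g_i$ applies, with its failure probability multiplied by $C\sqrt n$.

### 2.3 Asymptotic Properties

Let $F$, $f$ and $Q$ be the distribution function, density and quantile function of $\epsilon$. For $t\in(0,1)$, with dots denoting derivatives in $t$, put
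$$A=t(1-t),\qquad \mu=t-\tfrac12,\qquad J=f(Q(t)),\qquad \chi=A\dot J/J,\qquad \eta=\chi+2\mu .$$

(C1) (Scale covariates) The first coordinate of $z$ is 1. The others, if any, are bounded and have a joint density. The function $\sigma(z)$ is positive and bounded away from zero. The laws of $z$ and $\epsilon$, and also $\alpha$ and $\sigma$, do not depend on $n$.

(C2) (Location covariates) $w\sim N(0,\Sigma)$ with $\Sigma$ nonsingular, and $\beta^T\Sigma\beta=s^2$ for a fixed $s>0$. The variables $z$, $w$ and $\epsilon$ are independent.

(C3) (Errors) $f$ is positive, and each derivative of $\log f$ of order at least one is bounded. At 0 and at 1, $\chi$ has a finite limit, and $A\dot\chi$ and $A^2\ddot\chi$ tend to zero.

(C4) (Dimension) $3\le q\le n^{1-c_0}$ for some $c_0>0$.

Condition (C3) requires no moments. It holds for the logistic law and all Student laws, including the Cauchy.

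Let $\xi=w^T\beta/s$, $u=(z^T,\xi)^T$ and $H=E(uu^T/\sigma)$. Let $T_y=\Pr(Y\le y\mid z,w)$, with value $T_{y,i}$ at the $i$th observation. Define
$$\iota_i(y)=T_{y,i}-I(Y_i\le y)-u_i^TH^{-1}E\big[\sigma^{-1}u\{T_y-I(F(\epsilon_i)\le T_y)\}\,\big|\,\epsilon_i\big],$$
where the expectation is over an independent copy of $(z,w)$. These variables are centered, and their law does not depend on $q$. Let $\mathbb G$ be the centered Gaussian process with their covariance.

Heterogeneity enters through the relative precision $\varpi=\sigma^{-1}/E(\sigma^{-1})$. Let $\Pi\varpi$ be the linear function of $z$ that satisfies $E\{z\varpi(\varpi-\Pi\varpi)\}=0$.

**Theorem 2.2** *Assume (C1)–(C4). There are locally bounded functions $B_1,B_2,\ldots$, depending on $(n,q,\Sigma,\beta)$ only through $s$, such that for every $m\ge1$, uniformly for $y$ in compact sets,*
$$\hat G(y)-F_n(y)=\frac1n\sum_{i=1}^n\iota_i(y)+\sum_{j=1}^m\kappa^jB_j(y)+o_p(\kappa^m+n^{-1/2}). \tag{5}$$

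*(i) The first coefficient is*
$$B_1(y)=-E\big\{\mu(T_y)\,\varpi(\varpi-1)+\tfrac12\chi(T_y)\,\varpi(\varpi-\Pi\varpi)\big\},$$
*and $B_1(y)\to\mp\frac12\operatorname{Var}(\varpi)$ as $y\to\pm\infty$. In particular, $B_1\equiv0$ if and only if $\sigma$ is constant.*

*(ii) If $\sigma\equiv1$, then*
$$B_2(y)=E\Big[\Big(\frac{\eta\dot\eta-A\ddot\eta}2-\frac\chi{12A}\Big)(T_y)\Big],$$
*and $B_2(y)\to\pm\infty$ as $y\to\pm\infty$.*

**Corollary 2.3** *Assume (C1)–(C4). The finite-dimensional distributions of $\sqrt n(\hat G-F_n)$ converge to those of $\mathbb G$ if and only if*

- *$q=o(n^{3/4})$, when $\sigma$ is constant;*
- *$q=o(n^{1/2})$, when $\sigma$ is not constant.*

**Corollary 2.4** *Assume (C1)–(C4) and $q=o(n^{1-1/(2m)})$. Then the finite-dimensional distributions of $\sqrt n(\tilde G_m-F_n)$ converge to those of $\mathbb G$, whether or not $\sigma$ is constant.*

The correction therefore costs nothing in asymptotic variance.

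REMARK. The cancellation has an informal explanation, which the proofs do not use. With constant scale, the true conditional rank of a fitted $\tau$th quantile has bias about $\kappa(1/2-\tau)$ and variance about $\kappa\tau(1-\tau)$. These are the increments, over time $\kappa$, of the Wright–Fisher diffusion with generator $\frac12\partial_\tau\{\tau(1-\tau)\partial_\tau\}$. That diffusion preserves the uniform law, from which the diagnostic draws $\tau$.

The last result connects the theory with penalized estimation.

**Proposition 2.5** *Assume (C1)–(C4) and $\lambda_{\min}(\Sigma)\ge c>0$. Suppose $w$ is a subvector of a centered Gaussian $p$-vector that is independent of $(z,\epsilon)$ and has variances at most one. Add to the average check loss a SCAD or MCP penalty, with parameters $(\lambda,a)$, on the $p$ Gaussian covariates. Suppose*
$$\lambda\ge3\sqrt{\log(p\vee n)/n},\qquad \min_{j\le q}|\beta_j|\ge a\lambda+n^{-1/2+c}.$$
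*Then, with probability tending to one, the oracle fit is a local minimizer for all $\tau\in[\tau_n,1-\tau_n]$ outside a set of measure at most $1/n$.*

Hence (5) holds for any path of local minimizers that selects the oracle fit whenever it is one. Coefficients of order $q^{-1/2}$ meet these conditions when $q\log(p\vee n)=o(n)$.

## 3 Examples

### 3.1 Homoscedastic Errors

Take $Y=w^T\beta+\epsilon$ with logistic errors. Then $\chi=1-2t$ and $\eta=0$, so
$$\hat G(y)-F_n(y)=\frac1n\sum_i\iota_i(y)+\frac{q^2}{n^2}\cdot\frac{e^{s^2/2}\sinh y}6+o_p\Big(\frac{q^2}{n^2}+n^{-1/2}\Big).$$
For $q=o(n^{3/4})$ the plot carries no asymptotic trace of overfitting. Beyond that size, the simulated tails are visibly too light.

### 3.2 Heteroscedastic Errors

Take $\sigma=b+X_1$, with $X_1$ uniform on $(0,1)$ and $b>0$. To first order, the simulated tails are now too heavy. Far out, each has excess mass $\frac q{2n}\operatorname{Var}(\varpi)$, where
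$$\operatorname{Var}(\varpi)=\frac1{b(1+b)\log^2(1+1/b)}-1 .$$
This does not depend on the error law. It diverges as $b\to0$, the limit corresponding to the scale function simulated by Wang, Wu and Li. That limiting case lies outside (C1).

## 4 Discussions

In a large model, a straight plot does not exclude substantial overfitting. A bent plot does not establish lack of fit, since a correctly specified heteroscedastic model produces one. The extrapolation (2) removes the effect of dimension and returns the plot to its fixed-dimensional reference law.

The theory has three limits. Lemma 2.1 needs Gaussian location covariates. Condition (C3) excludes normal errors, for which extreme levels need not be negligible in the presence of a Gaussian signal. Finally, we analyze a fixed set of covariates, or the oracle solution, and not fits that contain adaptively selected false positives.

## Appendix: Technical Proofs

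**Proof of Lemma 2.1.** We use Archimedes' theorem in the following form. For a uniform point on the unit sphere of $\mathbb R^N$, the last $N-2$ coordinates are uniform in the unit ball. The polar angle of the first two is uniform and independent of them.

*Step 1: coordinates.* A *pattern* consists of a set $I$ of $d+k_0$ indices and a vector $\mathsf s\in\{\tau-1,\tau\}^{I^c}$. It defines two affine spaces,
$$\mathcal V=\{v:Y_I-v_I\in\operatorname{col}U_I\},\qquad \mathcal P=\{\psi:\psi_{I^c}=\mathsf s,\ U^T\psi=0\}.$$
Their direction spaces are orthogonal complements $L$ and $L^\perp$, of dimensions $n-d$ and $d$. Neither affine space contains 0.

Let $e_1\in L^\perp$ and $e_2\in L$ be the unit vectors toward the points of $\mathcal V$ and $\mathcal P$ nearest the origin. Put $L_1=L\cap e_2^\perp$ and $L_2=L^\perp\cap e_1^\perp$. The orthogonal pairs $(v,\psi)\in\mathcal V\times\mathcal P$ are parametrized bijectively by
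$$\frac v{\|v\|}=\sqrt{1-\|a_1\|^2}\,(e_1\cos\varphi+e_2\sin\varphi)+a_1,$$
$$\frac\psi{\|\psi\|}=\sqrt{1-\|a_2\|^2}\,(e_2\cos\varphi-e_1\sin\varphi)+a_2 .$$
Here $|\varphi|<\pi/2$, and $a_j$ lies in the open unit ball of $L_j$. Call this parameter set $\mathcal D$.

*Step 2: the pair determined by $W$ is uniform on $\mathcal D$.* In an orthonormal basis adapted to $e_1,e_2,L_1,L_2$, the matrix $W$ has independent Gaussian row blocks $w_1^T,w_2^T,W_1,W_2$. The block $W_2$ is $(d-1)\times d$. Let the unit vector $\nu$ span its kernel.

The unique $v\in\mathcal V\cap\operatorname{col}W$ is a multiple of $W\nu$. This vector is standard Gaussian in $\operatorname{span}(e_1,e_2)\oplus L_1$ and independent of $W_2$. So $\varphi$ and $a_1$ are independent and uniform.

Any $\psi\in\mathcal P\cap\ker W^T$ is orthogonal to $v$. With $\tilde a=a_2/\sqrt{1-\|a_2\|^2}$, the equation $W^T\psi=0$ reads
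$$W_2^T\tilde a=w_1\sin\varphi-w_2\cos\varphi .$$
Given $(W_2,W\nu)$, the right side is standard Gaussian on $\nu^\perp$. The solution is therefore unique, with conditional law $N\{0,(W_2W_2^T)^{-1}\}$. Averaging over this Wishart matrix, which has $d$ degrees of freedom, gives a density proportional to $(1+\|\tilde a\|^2)^{-(d+1)/2}$. The Jacobian of $a_2\mapsto\tilde a$ is $(1+\|\tilde a\|^2)^{(d+1)/2}$. Hence $a_2$ is uniform and independent of $(\varphi,a_1)$.

*Step 3: the area.* The component of $\omega$ in $L_1\oplus L_2$ is $(\sqrt{1-\kappa}\,a_1,-\sqrt\kappa\,a_2)$. Its polar angle in $\operatorname{span}(e_1,e_2)$ is $\varphi$ plus a function of $(a_1,a_2)$. The map from $\mathcal D$ to the sphere is thus injective. By Archimedes' theorem, it sends a set of probability $P$ to a set of normalized area
$$P\cdot\frac12(1-\kappa)^{(n-d-1)/2}\kappa^{(d-1)/2}\,\frac{|\mathbb B^{n-d-1}|\,|\mathbb B^{d-1}|}{|\mathbb B^{n-2}|}=P\pi_0,$$
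where $|\mathbb B^j|$ is the volume of the unit ball of $\mathbb R^j$.

*Step 4: summing over patterns.* Each $v\in\mathcal V$ determines $\theta$ through $Y_I-v_I=U_I\theta$. Call an orthogonal pair *feasible* if $\psi_I\in(\tau-1,\tau)^I$ and each residual $Y_i-u_i^T\theta-v_i$, $i\notin I$, is nonzero with the sign of $\mathsf s_i$.

These residuals are nonconstant affine functions on $\mathcal V$. By general position, the coordinates of $\psi_I$ are nonconstant on $\mathcal P$. By Step 2, boundary cases therefore have probability zero. A basic optimal solution then yields a pattern whose pair is feasible.

Conversely, a feasible pair determined by $W$ satisfies the optimality conditions. Complementary slackness forces every solution to interpolate $I$, and $(U_I,W_I)$ is almost surely invertible. So the solution, its dual and its pattern are unique.

Let $\Omega_{I,\mathsf s}$ be the image on the sphere of the feasible pairs of a pattern. We have shown that
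$$\Pr(\omega\in S)=\pi_0^{-1}\sum_{I,\mathsf s}\operatorname{area}(S\cap\Omega_{I,\mathsf s}).$$

*Step 5: the images are disjoint.* Suppose feasible pairs $(v,\psi)$ and $(v',\psi')$ give the same $\omega$. Their check losses are $\psi^TY$ and $\psi'^TY$; say the second is no larger. Since $\rho_\tau(x)\ge\psi_ix$, we have $\psi'^TY\ge\psi^T(Y-v')$. Hence $\psi^Tv'\ge0$, and
$$\sqrt{1-\kappa}=\frac{\omega^Tv'}{\|v'\|}\le\sqrt{1-\kappa}\,\frac{v^Tv'}{\|v\|\|v'\|}.$$
Thus $v$ and $v'$ have the same direction, and then so do $\psi$ and $\psi'$. Both dual vectors lie on the boundary of $[\tau-1,\tau]^n$, so they are equal. As $\psi$ determines the pattern, the proof is complete. □

**Notation for the remaining proofs.** Write $X\prec x_n$, or $X=O_\prec(x_n)$, if for all $\varepsilon,K>0$ we have $\Pr(\|X\|>n^\varepsilon x_n)\le n^{-K}$ for large $n$, uniformly in $\tau\in[\tau_n,1-\tau_n]$. A supremum over $y$ in a fixed compact set is understood inside the probability. Put $a_n=\kappa^{1/4}n^{-1/2}$. The functions $A,\mu,J,\chi,Q$ are evaluated at $\tau$ unless stated otherwise.

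Condition (C3) gives
$$cA^C\le J\le CA,\qquad |Q|\ge c\log(1/A)-C. \tag{6}$$
The first inequality follows from $\dot J/J=\chi/A$, the second from the boundedness of $f'/f$, and the third from $\dot Q=1/J$. In particular, $1/A$ and $1/J$ are $n^{o(1)}$ on $[\tau_n,1-\tau_n]$, and all derivatives of $f$ are bounded.

A linear change of coordinates turns $w$ into $\xi$ and $d=q-1$ further independent standard normal covariates. By equivariance, $\hat Y_i(\tau)$ equals $z_i^T\alpha+s\xi_i$ plus the fitted value for the response $\sigma\epsilon$. We apply Section 2.2 to this response, conditionally on all $(u_i,\epsilon_i)$, with $k_0=k+1$. General position holds almost surely. Define $\theta_0$ by $u^T\theta_0=\sigma Q$.

Let $P_n$ be the empirical law of $(u_i,\sigma_i\epsilon_i,g_i)$. Let $P$ be the law of $(u,\sigma\epsilon,g)$ with an independent standard normal $g$. For independent observations and a class of sets of fixed VC dimension, the relative deviation inequality gives
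$$|P_nS-PS|\le C_K\Big(\sqrt{PS\,\log n/n}+\log n/n\Big) \tag{7}$$
for all $S$ in the class, with probability at least $1-n^{-K}$ (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). By (4), this also holds for our $g_i$. We use it for Boolean combinations of a bounded number of half-spaces.

**Lemma 4.1** *We have $\|\hat\theta-\theta_0\|+\|\hat\delta\|\prec\sqrt\kappa$, $r\prec\sqrt\kappa$ and $\gamma\prec\kappa$.*

*Proof.* Let $\mathbf x$ be the full transformed covariate vector. Perturb the true coefficients by a vector $b$ of small norm $\varrho$. Since $\log f$ is Lipschitz, the expected loss increases by
$$E\int_0^{\mathbf x^Tb}\{F(Q+x/\sigma)-\tau\}\,dx\ge cJ\,E\min\{(\mathbf x^Tb)^2,1\}\ge c'J\varrho^2 .$$
Consider the supremum over $\|b\|\le\varrho$ of the absolute centered empirical increase. By symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12), its $L^j$ norm is at most $4\varrho$ times that of $\|n^{-1}\sum_i\pm\mathbf x_i\|$, where the signs are independent and symmetric. This is at most $C_j\varrho\sqrt\kappa$. Taking $\varrho=n^\varepsilon\sqrt\kappa$ and using convexity proves the first claim.

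Next, $\|v\|\le\|W\|\|\hat\delta\|\prec\sqrt{n\kappa}$. Also $R^2/n=1+O_\prec(n^{-1/2})$ and $\|\psi\|^2\ge(n-q-k)A^2$. The other claims follow from the definitions of $r$ and $\gamma$. □

Write $\vartheta=(\theta-\theta_0,V,\gamma)$ with $V\ge0$, and let $\hat\vartheta$ be its fitted value, with $V=r^2$. Let $\zeta$ be independent and uniform on $[\tau-1,\tau]$, and put $X=(u^T\theta+\sqrt Vg+\gamma\zeta)/\sigma$. Define
$$\Psi(\vartheta)=E[u\{F(X)-\tau\}],\qquad h(\vartheta)=E\{f(X)/\sigma\},\qquad N(\vartheta)=\tau^2-2E\{\zeta F(X)\},$$
$$\mathcal F(\vartheta,\kappa)=\big(\Psi,\ V-\kappa N/h^2,\ \gamma-\kappa/h\big).$$
The functions $\Psi,h,N$ have bounded derivatives of every order; for derivatives in $V$ this follows from the heat equation. Moreover $h(0)=JE(\sigma^{-1})$ and $N(0)=A$.

The Jacobian of $\mathcal F$ in $\vartheta$ at $(0,0)$ is block triangular with diagonal $(JH,1,1)$. Hence $\mathcal F=0$ has a unique formal solution $\sum_{j\ge1}\kappa^j\vartheta_j(\tau)$. Its coefficients are polynomials in $\tau$, $1/J$ and derivatives of $F$ at $Q$. By (6), $\|\vartheta_j\|\le C_jA^{-C_j}$.

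**Lemma 4.2** *Let $S_\tau=P_n[u\{\tau-I(\epsilon\le Q)\}]$. For every $m\ge1$,*
$$\hat\vartheta=\sum_{j=1}^m\kappa^j\vartheta_j+(J^{-1}H^{-1}S_\tau,0,0)+O_\prec(\kappa^{m+1}+a_n).$$

*Proof.* The clipped function in (3) satisfies
$$\psi=\tau-E_\zeta I(\epsilon\le X),\qquad \psi^2=\tau^2-2E_\zeta\{\zeta I(\epsilon\le X)\}.$$
Hence $P(u\psi)=-\Psi$, $P\psi^2=N$ and $P(\tau-1<\psi<\tau)=\gamma h$.

At $\hat\vartheta$, Lemma 4.1 shows that $\{\epsilon\le X\}$ and $\{\epsilon\le Q\}$ differ by a set of $P$-measure $O_\prec(\sqrt\kappa)$, uniformly in $\zeta$. Write each coordinate of $u$ as $\int_0^\infty\{I(u_j>x)-I(u_j<-x)\}dx$, where the range $x>\log n$ is negligible. Then (7) and $P_n(u\psi)=0$ give
$$\Psi(\hat\vartheta)=S_\tau+O_\prec(a_n).$$

Exactly $q+k$ observations are unclipped, and $\gamma h\prec\kappa$. So (7) gives $\gamma=\kappa/h+O_\prec(\sqrt{\kappa/n})$. It also gives $P_n\psi^2=N+O_\prec(n^{-1/2})$. The last identity in (3) now yields $V=\kappa N/h^2+O_\prec(\sqrt{\kappa/n})$. Therefore
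$$\mathcal F(\hat\vartheta,\kappa)=(S_\tau,0,0)+O_\prec(a_n).$$

Let $\bar\vartheta$ be the claimed approximation. Its $V$ coordinate is positive for large $n$, since the leading coefficient $A/h(0)^2$ is bounded below. As $S_\tau\prec n^{-1/2}$, Taylor's theorem gives
$$\mathcal F(\bar\vartheta,\kappa)=(S_\tau,0,0)+O_\prec(\kappa^{m+1}+a_n).$$
On the segment from $\bar\vartheta$ to $\hat\vartheta$, the Jacobian is within $O_\prec(\sqrt\kappa)$ of its value at $(0,0)$. The inverse of that value has norm $n^{o(1)}$, while $\kappa\le n^{-c_0}$. Subtracting the two displays proves the lemma. □

Write $\theta-\theta_0=(\Delta,\Delta_\xi)$, and put
$$D_+=z^T\Delta+\sqrt Vg+\gamma\tau,\qquad D_-=D_+-\gamma,\qquad p_+=1-T_y,\qquad p_-=T_y.$$
With $\phi$ the standard normal density, define $K_\pm(z,x)=\int_{-\infty}^xp_\pm(z,\xi)\phi(\xi)\,d\xi$ and
$$\Gamma_\tau(\vartheta)=\sum_\pm E\,K_\pm\Big(z,\frac{y-z^T\alpha-\sigma Q-D_\pm}{s+\Delta_\xi}\Big).$$
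Let $b_j(\tau,y)$ be the coefficient of $\kappa^j$ in $\Gamma_\tau(\sum_l\kappa^l\vartheta_l)$.

**Lemma 4.3** *For every $m\ge1$,*
$$\hat G_\tau(y)=P_n(\tau\le T_y)+J^{-1}\nabla_\theta\Gamma_\tau(0)^TH^{-1}S_\tau+\sum_{j=1}^m\kappa^jb_j(\tau,y)+O_\prec(\kappa^{m+1}+a_n).$$
*For all $\tau\in(0,1)$, both $J^{-1}\nabla_\theta\Gamma_\tau(0)$ and each $b_j$ are $O\{\exp(-c\log^2A)\}$.*

*Proof.* By (3), the fitted value is the point nearest $Y$ in the interval with endpoints $z^T\alpha+(s+\Delta_\xi)\xi+\sigma Q+D_\pm$. It is at most $y$ in exactly two cases:

- $Y>y$ and the upper endpoint is at most $y$;
- $Y\le y$ and the lower endpoint is at most $y$.

This event has $P$-probability $\Gamma_\tau(\hat\vartheta)$. Since $s\xi$ has a bounded density, Lemma 4.1 shows that the event differs from $\{\tau\le T_y\}$ by a set of $P$-measure $O_\prec(\sqrt\kappa)$. By (7),
$$\hat G_\tau(y)=P_n(\tau\le T_y)+\Gamma_\tau(\hat\vartheta)-\Gamma_\tau(0)+O_\prec(a_n).$$

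Each $x$-derivative of $K_\pm$ of positive order is $O(e^{-x^2/4})$. Thus $\Gamma_\tau$ has bounded derivatives near 0, and its derivatives at 0 are $O(e^{-cQ^2})$. Inserting Lemma 4.2 gives the expansion, and (6) gives the bounds. □

**Proof of Theorem 2.2.**

*Step 1: integration over $\tau$.* The remainder in Lemma 4.3 is always at most $C(1+P_n\|u\|)$. By Fubini's theorem, the set of levels where it exceeds $n^\varepsilon(\kappa^{m+1}+a_n)$ has expected measure at most $n^{-K}$. By (C4), its integral is $o_p(\kappa^m+n^{-1/2})$.

With probability tending to one, $\max_i|\xi_i|\le2\sqrt{\log n}$. Then (6) places every $T_{y,i}$ in $[\tau_n,1-\tau_n]$, so
$$\tau_n+\int_{\tau_n}^{1-\tau_n}P_n(\tau\le T_y)\,d\tau=P_nT_y .$$
The other integrals extend to $(0,1)$ with error $O_p\{\exp(-c\log^{3/2}n)\}$. Put $B_j(y)=\int_0^1b_j(\tau,y)\,d\tau$.

Let $\xi_\tau=(y-z^T\alpha-\sigma Q)/s$. Then $\nabla_\theta\Gamma_\tau(0)=-s^{-1}E\{\phi(\xi_\tau)(z^T,\xi_\tau)^T\}$. Changing variables from $\tau$ to $\xi_\tau$ shows that the linear term integrates to $-E(\sigma^{-1}u^TH^{-1}S_{T_y})$, with the sample held fixed. Adding $P_nT_y-F_n(y)$ gives $n^{-1}\sum_i\iota_i(y)$, which proves (5).

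*Step 2: a formula for the coefficients.* The $\xi$ component of $\Psi$ vanishes identically when $\Delta_\xi=0$, so the formal solution has $\Delta_\xi=0$.

Given $z$, let $\phi_z$ be the normal density of $x=y-z^T\alpha-s\xi$, and put $f_z(x)=f(x/\sigma)/\sigma$. The $j$th derivative of $x\mapsto K_\pm\{z,(y-z^T\alpha-x)/s\}$ is $-(p_\pm\phi_z)^{(j-1)}$. Let $M_{j\pm}=E(D_\pm^j\mid z)$, regarded as a function of $x$ through $\tau=F(x/\sigma)$. Moments of order $j\ge5$ are $O(\kappa^3)$.

Expand $\Gamma_\tau$ in $D_\pm$, substitute $d\tau=f_z\,dx$, and integrate by parts. Modulo $\kappa^3$,
$$\kappa B_1+\kappa^2B_2=E\sum_\pm p_\pm\sum_{j=1}^4\frac{(-1)^j}{j!}(f_zM_{j\pm})^{(j-1)}(x). \tag{8}$$
There are no boundary terms, because $\phi_z$ is Gaussian and the other factors grow at most exponentially by (6).

*Step 3: the first order.* Subscripts on $\gamma,V,\Delta,D$ now denote coefficients of powers of $\kappa$. Put $h_0=JE(\sigma^{-1})$, so that $f_z=h_0\varpi$. At first order, $\mathcal F=0$ reads
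$$\gamma_1=1/h_0,\qquad V_1=A/h_0^2,\qquad E\big[z\varpi\{h_0z^T\Delta_1+\mu+\tfrac12\chi\varpi\}\big]=0 .$$
Thus $h_0z^T\Delta_1=-\mu-\frac12\chi\Pi\varpi$. The explicit terms in $\gamma_1$ cancel in (8), since $p_+\tau=p_-(1-\tau)$ at $\tau=T_y$. What remains is
$$-f_zz^T\Delta_1+\tfrac12(f_zV_1)'=\varpi(\mu+\tfrac12\chi\Pi\varpi)-\varpi^2(\mu+\tfrac12\chi).$$
This is the formula in (i).

We have $E\{\varpi(\varpi-1)\}=\operatorname{Var}(\varpi)$. Because $z$ contains the intercept, $E\{\varpi(\varpi-\Pi\varpi)\}=0$. The limits in (i) follow by bounded convergence. If $\sigma$ is constant, then $\varpi=\Pi\varpi=1$ and $B_1\equiv0$.

*Step 4: the second order.* Let $\sigma\equiv1$ and $\ell=f'/f$. Now $\Delta$ is a shift of the intercept alone. Put $D=\Delta+\mu\gamma$, so that $D_\pm=D\pm\gamma/2+\sqrt Vg$. Modulo $\kappa^3$, the equation $\Psi=0$ is
$$fD+\tfrac12f'(V+D^2+\gamma^2/12)+\tfrac12f''DV+\tfrac18f'''V^2=0 .$$
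Modulo $\kappa^2$, we have $h=f+f'D+\frac12f''V$ and $N=A-\kappa/6$. Writing $\Lambda=fV_1^2$, we obtain
$$\gamma_1=\frac1f,\qquad V_1=\frac A{f^2},\qquad D_1=-\frac{\ell V_1}2,$$
$$\gamma_2=-\frac{\ell'V_1}{2f},\qquad V_2=-\frac1{6f^2}-\ell'V_1^2,\qquad fD_2=\frac\ell{24f}-\frac\Lambda8(\ell''-3\ell\ell').$$

Since $p_\pm=\frac12\mp\mu$, the integrand of (8) is
$$-fD+\tfrac12\{f(V+D^2+\tfrac14\gamma^2)\}'-\tfrac12(fDV)''+\tfrac18(fV^2)'''+\mu\{f\gamma-(fD\gamma)'+\tfrac12(f\gamma V)''\}.$$
Its coefficient of $\kappa^2$ is
$$-\frac\ell{12f}+\frac18\{\Lambda'''+2\ell\Lambda''+\ell^2\Lambda'-(\ell''+\ell\ell')\Lambda\}+\frac\mu2(V_1''+\ell V_1').$$
The first term is $-\chi/(12A)$. Using $A'=-2\mu f$ and $\mu'=f$, the second term equals
$$3\mu+(2A-4\mu^2)\frac\ell f+\frac{A\mu}{f^2}(4\ell'-5\ell^2)-\frac{A^2}{2f^3}(\ell''-5\ell\ell'+3\ell^3),$$
and the third equals $-\mu+2\mu^2\ell/f+A\mu(\ell^2-\ell')/f^2$. These two sum to $(\eta\dot\eta-A\ddot\eta)/2$, as one checks from
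$$\eta=2\mu+\frac{A\ell}f,\qquad \dot\eta=2-\frac{2\mu\ell}f+\frac{A(\ell'-\ell^2)}{f^2},$$
$$\ddot\eta=-\frac{2\ell}f-\frac{4\mu(\ell'-\ell^2)}{f^2}+\frac{A(\ell''-4\ell\ell'+2\ell^3)}{f^3}.$$
This proves the formula in (ii).

The bound $J\le CA$ forces $\chi(0+)\ge1$ and $\chi(1-)\le-1$. By (C3), $A$ times the integrand in (ii) tends to $-\chi(0+)/12$ at 0 and to $-\chi(1-)/12$ at 1. The integrand therefore tends to $\pm\infty$ as $x\to\pm\infty$, and it grows at most exponentially. As $y\to\infty$, the expectation of its negative part stays bounded, while that of its positive part diverges by Fatou's lemma. The case $y\to-\infty$ is symmetric. □

**Proof of Corollary 2.3.** Sufficiency follows from (5) with $m=2$ and the central limit theorem. For necessity, let $j=1$ if $\sigma$ is not constant. Otherwise absorb $\sigma$ into $\epsilon$ and let $j=2$. By Theorem 2.2, there is a $y$ with $B_j(y)\ne0$. If $\sqrt n\kappa^j$ has a nonzero subsequential limit, possibly infinite, then (5) with $m=j$ shows that $\sqrt n\{\hat G(y)-F_n(y)\}$ has a shifted limit or diverges along that subsequence. □

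**Proof of Corollary 2.4.** Appending noise covariates leaves $s$ and every $\iota_i$ unchanged. So (5) holds for $\hat G^{(j)}$ with $\kappa$ replaced by $j\kappa$, and with the same linear term and the same $B_l$. The weights in (2) sum to one and annihilate $j^l$ for $1\le l<m$. Hence
$$\tilde G_m-F_n=\frac1n\sum_i\iota_i+O_p(\kappa^m)+o_p(n^{-1/2}),$$
and $\sqrt n\kappa^m\to0$ by assumption. □

**Proof of Proposition 2.5.** Fix $\tau$ and let $\psi$ be the oracle dual vector. An inactive column $X_j$ is a linear combination of the active Gaussian columns plus independent Gaussian noise of variance at most one. Since $\psi$ is orthogonal to the active columns, $X_j^T\psi/n$ is conditionally centered normal with variance at most $1/n$. Hence $\max_j|X_j^T\psi|/n<\lambda$ except with probability $O(n^{-3})$.

By equivariance, $\Sigma^{1/2}(\hat\beta-\beta)$ has a rotation invariant law. Its norm is $O_\prec(\sqrt\kappa)$ by Lemma 4.1, so $\|\hat\beta-\beta\|_\infty\prec n^{-1/2}$. Thus all active estimates exceed $a\lambda$ in absolute value, except with probability $O(n^{-3})$.

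On both events the penalty is locally constant in the active coefficients. By convexity, setting the inactive coefficients to $b$ lowers the loss by at most $\|b\|_1\max_j|X_j^T\psi|/n$, whatever the other coefficients are. It raises the penalty by $\{\lambda+o(1)\}\|b\|_1$ as $b\to0$. The oracle fit is therefore a local minimizer. Fubini's theorem and Markov's inequality bound the measure of the exceptional levels. □
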